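\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}

\title[Optimal Stopping and Successive Extrema]{Optimal Stopping of Linear Diffusion\\ and Its Successive Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The memory of a path is the sequence formed by its maximum, the minimum since that maximum, the maximum since that minimum, and so on. We solve the discounted optimal stopping problem for a nondegenerate diffusion on a compact interval when the reward is any Borel function of this infinite sequence that is Lipschitz along monotone moves. Examples are Preisach hysteresis and payments for crossings of intervals. The value is a series with one term for each extremum. Its coefficients solve scalar differential equations, whose right-hand side is the least solution of a fixed point problem. At any finite memory, $n$ iterations give the value with error $O(3^{-n/4})$. We identify a class of rewards for which a threshold strategy is optimal, and a problem in which every optimal strategy needs infinitely many extrema. We also show that, among uniformly integrable martingales with a given starting point and terminal law, the Az\'ema--Yor martingale maximizes the expected number of upcrossings of all intervals at once (a first passage counts as an upcrossing). For $p>2$ we extend Doob's $L^p$ inequality for nonnegative martingales, with the best constant, from the maximum to all cycles of the path.
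\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; excursion theory; diffusions; hysteresis; upcrossings.}

\section{Introduction}
Let $X$ be a one-dimensional diffusion, run until the time $\zeta$ at which it reaches an end of an interval $[l,r]$. At time $t$ we record its running maximum $m_1$, the minimum $m_2$ since $m_1$ was last attained, the maximum $m_3$ since $m_2$ was last attained, and so on. We call $M_t=(m_1,m_2,\dots)$ the \emph{memory} of $X$, and we study
\begin{equation}\label{eq:main}
\bar V(m)=\sup_{\tau\le\zeta}\E^{m}\left[\int_0^\tau e^{-qt}f(M_t)\diff t+e^{-q\tau}g(M_\tau)\right].
\end{equation}
Up to null sets of thresholds, knowing $M_t$ is the same as knowing the position of every switch that is turned on at one level and off at a lower one. Thus $M_t$ is the state variable of the Preisach model of hysteresis \cite{BS}, of a population of firms that enter and exit at different prices as in Dixit \cite{Dixit}, and of the rainflow count of fatigue cycles \cite{BS,Rychlik}. The state space of \eqref{eq:main} is infinite-dimensional.

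Rewards that involve only $X$ and $m_1$ have a large literature. It includes the Russian option of Shepp and Shiryaev \cite{SS}, the maximality principle of Peskir \cite{Peskir98} and its extension by Ob\l\'oj \cite{Obloj07}, and the problems treated by Guo and Zervos \cite{GZ}, Alvarez and Matom\"aki \cite{AM} and Rodosthenous and Zervos \cite{RZ}. Our starting point is Egami and Oryu \cite{EO}. They treat each excursion from the maximum as a one-dimensional stopping problem, to which the concave majorants of Dayanik and Karatzas \cite{DK} apply. Particular problems with a third variable were solved by Peskir \cite{Peskir14}, who adds the running minimum, and by Gapeev and Rodosthenous \cite{GR}, who add the maximal drawdown. These two variables are not functions of $M_t$, so those results are complementary to ours. We know of no earlier solution for rewards that depend on the whole sequence of extrema.

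The idea is to repeat the reduction of \cite{EO} without end. An excursion from the maximum is no longer a one-dimensional problem: it has a running minimum, the excursions from this minimum have running maxima, and so on. But whatever is recorded during an excursion is erased when $X$ leaves the interval in which the excursion lives. The rest of the problem therefore acts on the excursion only through two exit values, that is, through a straight line. The excursion acts on the rest of the problem only through one number, a slope. We derive a scalar differential equation that gives this slope in terms of the slopes one level further down.

Our results are as follows. In the first three, $X$ has continuous coefficients and positive volatility on a compact interval, $f$ is bounded, and $g$ is Lipschitz along monotone moves of $X$ (Assumption \ref{assumption}). We state them after the usual transformation to Brownian motion.
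\begin{enumerate}
\item At a memory $m$ with current position $x$, the value is
\[
V(m)=\lambda_0(x)+\sum_{n\ge1}\kappa_n\,|x-m_{n-1}|,
\]
where $\lambda_0$ is affine and each $\kappa_n\ge0$ is read off from a scalar differential equation (Theorem \ref{thm:general}). The right-hand side $\Psi$ of these equations is not in closed form in general. It is the least solution of a fixed point problem (Theorem \ref{thm:least}), and at a memory with $d$ extrema $n$ iterations give $V$ with error $O(d\,3^{-n/4})$. For Preisach rewards, $\Psi$ and all its iterates are functions of a fixed finite number of real variables.
\item If, for a given maximum and position, the reward is largest after a direct descent from the maximum, then a threshold strategy is optimal when $X$ starts at its maximum, and one explicit equation determines it (Proposition \ref{prop:threshold}).
\item In general no finite number of extrema suffices. For a cubic fatigue payment, every optimal strategy stops before $\zeta$ with positive probability, and does so only at memories with infinitely many distinct extrema (Proposition \ref{prop:infinite}).
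\item The comparison behind (2) gives two sharp inequalities for the numbers $N_{\alpha\beta}$ of upcrossings of $[\alpha,\beta]$, where the first passage above $\beta$ counts as one. Among uniformly integrable martingales with a given starting point and terminal law, the Az\'ema--Yor martingale maximizes $\E N_{\alpha\beta}$ for all $\alpha<\beta$ at once (Theorem \ref{thm:AY}). For a nonnegative $L^p$-bounded martingale $Y$ and $p>2$, the sum $\Lambda_p\ge(\sup Y)^p$ of the $p$-th powers of all its cycles satisfies
\[
\E\Lambda_p\le\left[\Big(\frac p{p-1}\Big)^p+\frac1{(p-2)(p-1)^p}\right]\E Y_\infty^p,
\]
and the constant is best possible (Theorem \ref{thm:Doob}).
\end{enumerate}

Section \ref{sec:model} sets up the model. In Section \ref{sec:representation} we derive the equation along one swing of the path, and in Section \ref{sec:computing} we compute its right-hand side. Section \ref{sec:general} assembles the general solution and illustrates it. Section \ref{sec:upcrossings} contains the martingale inequalities. Two technical lemmas are proved in the appendices.

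\section{Mathematical Model}\label{sec:model}
Let $X$ satisfy
\[
\diff X_t=\mu(X_t)\diff t+\sigma(X_t)\diff B_t
\]
on a compact interval $[l,r]$, where $\mu$ and $\sigma$ are continuous and $\sigma>0$. We stop $X$ at the hitting time $\zeta$ of $\{l,r\}$. Stopping times refer to the augmented natural filtration of $X$, and $q\ge0$ is a constant.

A \emph{history} is a continuous path $\omega:[0,t]\to[l,r]$ with $\omega(0)=l$ and $\omega<r$ on $[0,t)$. Put $m_{-1}=r$ and $m_0=l$, and let $t_0$ be the last time at which $\omega=l$. For $n\ge1$ let $m_n$ be the maximum ($n$ odd) or the minimum ($n$ even) of $\omega$ on $[t_{n-1},t]$, and let $t_n$ be the last time at which it is attained. The \emph{memory} of $\omega$ is $m=(m_n)_{n\ge1}$. By continuity of $\omega$,
\[
m_0\le m_2\le\cdots\le x(m):=\omega(t)=\lim_n m_n\le\cdots\le m_3\le m_1 .
\]
The \emph{depth} is $d(m):=\inf\{n\ge0:m_n=x(m)\}\le\infty$. The lengths $\ell_n(m):=|m_n-m_{n-1}|$ of the \emph{swings} decrease strictly for $1\le n\le d(m)$ and vanish afterwards. We write a memory of finite depth $d$ as $(m_1,\dots,m_d)$, and the memory of depth zero as $\emptyset$. For finite $n\le d(m)$ we put $m|_n:=(m_1,\dots,m_n)$.

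The memory carries the same information as the family of ranges $\omega([u,t])$, $t_0\le u\le t$. Hence the memory of a prolonged history depends only on the old memory and on the prolongation. For $m\neq(r)$ we denote by $\theta_ym$ the memory after a monotone move from $x(m)$ to $y$. In particular $\theta_{m_n}m=m|_n$ for $n\le d(m)$; this is the wiping-out rule of hysteresis theory \cite{BS}. Under $\p^m$ the diffusion starts at $x(m)$ and prolongs a history with memory $m$. The resulting memory process $M$ has right-continuous coordinates and inherits the strong Markov property of $X$. The choice $m=(s)$ corresponds to the point $(s,s)$ in \cite{EO}.

\begin{assump}\label{assumption}
The functions $f$ and $g$ in \eqref{eq:main} are Borel, $f$ is bounded, and there is a constant $C$ such that $|g(\theta_ym)-g(m)|\le C|y-x(m)|$ for all $m\ne(r)$ and $y\in[l,r]$.
\end{assump}
Such a $g$ is bounded, since $\theta_rm=(r)$ for all $m$.

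\subsection{Preisach Rewards}\label{sec:preisach}
For $l<\alpha<\beta<r$, let $R_{\alpha\beta}=1$ if the history has visited $[\beta,r]$ since its last visit to $[l,\alpha]$, and $R_{\alpha\beta}=0$ otherwise. This \emph{relay} is a function of the memory:
\[
R_{\alpha\beta}(m)=\sum_{n\ge1}(-1)^{n-1}\1\{m_{n-1}\wedge m_n\le\alpha<\beta\le m_{n-1}\vee m_n\}.
\]
Given a bounded Borel density $w$ with values in $\R^N$, the \emph{Preisach output} is
\begin{equation}\label{eq:preisach}
P(m):=\iint_{\alpha<\beta}R_{\alpha\beta}(m)w(\alpha,\beta)\,\diff\alpha\,\diff\beta=\sum_{n\ge1}\Delta(m_{n-1},m_n),
\end{equation}
where $\Delta(y,y')=-\Delta(y',y):=\iint_{y<\alpha<\beta<y'}w$ for $y\le y'$. A monotone move switches only the relays that have a threshold on the way. Hence Assumption \ref{assumption} holds for
\begin{equation}\label{eq:preisach-reward}
g(m)=h(x(m),m_1,P(m))
\end{equation}
whenever $h$ is Lipschitz and $h(l,s,0)$ does not depend on $s$. The last condition is needed because the memory is erased at $l$.

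\subsection{Reduction to Brownian Motion}\label{sec:reduction}
We use the transformation of \cite{DK,EO}. Let $\varphi>0$ and $\psi$ solve $\frac12\sigma^2u''+\mu u'=qu$ on $[l,r]$, with $\psi(l)=0$ and $\psi(r)=\varphi(r)$. Then $F=\psi/\varphi$ is an increasing diffeomorphism onto $[0,1]$. Under the equivalent measure with density $e^{-q\zeta}\varphi(X_\zeta)/\varphi(X_0)$, the process $F(X)$ is a Brownian motion run with the clock $\int(\sigma F')^2(X_t)\diff t$. The memory is not affected by a change of clock, and it commutes with $F$. So \eqref{eq:main} equals $\varphi(x(m))$ times the value of an undiscounted problem for Brownian motion on $[0,1]$. Its income $f_0$ and its reward $g_0$ are $f/(\varphi\sigma^2F'^2)$ and $g/\varphi$, written in the new coordinate, and they again satisfy Assumption \ref{assumption}.

From now on $X$ is a standard Brownian motion, $[l,r]=[0,1]$ and $q=0$. The next lemma is proved in Appendix \ref{app:income}.

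\begin{lemma}\label{lem:income}
The potential $U(m):=\E^m\int_0^\zeta f_0(M_t)\diff t$ satisfies $|U(\theta_ym)-U(m)|\le\|f_0\|_\infty|y-x(m)|$.
\end{lemma}

Put $G:=g_0-U$. By the strong Markov property, the value of the original problem is $\bar V(m)=\varphi(x(m))(U+V)(F(m))$, where
\begin{equation}\label{eq:V}
V(m):=\sup_{\tau\le\zeta}\E^m[G(M_\tau)].
\end{equation}
All that we shall use about $G$ is that it is Borel and that, for some constant $K$,
\begin{equation}\label{eq:lip}
|G(\theta_ym)-G(m)|\le K|y-x(m)|.
\end{equation}

\begin{remark}\label{rem:crossings}
Payments for crossings also lead to \eqref{eq:V}. Let $N^\uparrow_{\alpha\beta}(t)$ and $N^\downarrow_{\alpha\beta}(t)$ count the times in $(0,t]$ at which $R_{\alpha\beta}$ is switched on and off. Then
\[
\int_0^tR_{\alpha\beta}(M_u)\diff X_u=\big[R_{\alpha\beta}(M)(X-\alpha)\big]_0^t-(\beta-\alpha)N^\uparrow_{\alpha\beta}(t),
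\]
and the same holds with $X-\beta$ and $N^\downarrow_{\alpha\beta}$ in place of $X-\alpha$ and $N^\uparrow_{\alpha\beta}$. Suppose that we receive $\iint(w^\uparrow N^\uparrow_{\alpha\beta}(\tau)+w^\downarrow N^\downarrow_{\alpha\beta}(\tau))\diff\alpha\,\diff\beta$, where the densities $w^\uparrow,w^\downarrow$ are $O(\beta-\alpha)$. The expected payment is $\E^m\Gamma(M_\tau)-\Gamma(m)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(m)=\iint_{\alpha<\beta}R_{\alpha\beta}(m)\,\frac{(x(m)-\alpha)w^\uparrow+(x(m)-\beta)w^\downarrow}{\beta-\alpha}\,\diff\alpha\,\diff\beta .
\end{equation}
This is a reward of the form \eqref{eq:preisach-reward} with $N=2$.
\end{remark}

\subsection{Cells and Optimal Strategy}\label{sec:cells}
Let $c=(c_1,\dots,c_d)\ne(1)$ be a memory of finite depth $d\ge0$, and put $a:=x(c)$. Let $b\ne a$ lie in the closed interval between $a$ and $c_{d-1}$, and let $J$ be the closed interval between $a$ and $b$. The \emph{cell} $(c,b)$ consists of its two \emph{ends} $c$ and $\theta_bc$, and of the \emph{interior} memories $m$, for which $m|_d=c$ and $m_{d+1}$ lies strictly between $a$ and $b$. Every interior $m$ satisfies $\theta_am=c$ and $\theta_bm=\theta_bc$. Started from such an $m$, the process $M$ stays in the interior until the time $\eta$ at which $X$ hits $\{a,b\}$, and $M_\eta$ is the corresponding end.

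A \emph{cell problem} is a triple $z=(c,b,\lambda)$, where $\lambda$ is an affine function with
\[
\lambda(a)\ge G(c),\qquad\lambda(b)\ge G(\theta_bc).
\]
In it one receives $G$ on stopping before $\eta$, and $\lambda(X_\eta)$ otherwise. Since $\lambda(X_t)$ can always be obtained in the mean by waiting until $\eta$, the value is
\[
W_z(m):=\sup_{\tau\le\eta}\E^m[Z_\tau],\qquad Z_t:=G(M_t)\vee\lambda(X_t).
\]
In particular $V=W_{z_0}$ for $z_0:=(\emptyset,1,\lambda_0)$, where $\lambda_0(0)=G(\emptyset)$ and $\lambda_0(1)=G((1))$.

\begin{lemma}\label{lem:snell}
The function $W_z$ is Borel. The process $W_z(M_{t\wedge\eta})$ is a right-continuous supermartingale, and it is a martingale up to $\eta\wedge\inf\{t:W_z(M_t)=G(M_t)\}$. For every stopping time $T\le\eta$,
\begin{equation}\label{eq:dp}
W_z(m)=\sup_{\tau\le\eta}\E^m\big[Z_\tau\1_{\{\tau<T\}}+W_z(M_T)\1_{\{\tau\ge T\}}\big].
\end{equation}
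\end{lemma}
\begin{proof}
Let $t<t'<\zeta$, and let $[y,y']$ be the range of $X$ on $[t,t']$. Then $\theta_y\theta_{y'}M_t=\theta_y\theta_{y'}M_{t'}$, so that $|G(M_t)-G(M_{t'})|\le4K(y'-y)$. Also $M_\zeta=\theta_{X_\zeta}M_t$. Hence $Z$ is bounded and continuous. The supremum defining $W_z(m)$ may therefore be restricted to times $\tau\wedge\eta$, with $\tau$ in a countable family of finitely valued stopping times of $X-X_0$ that does not depend on $m$. Thus $W_z$ is Borel, and nearly optimal times can be chosen measurably in $m$. By the strong Markov property, $W_z(M)$ is the Snell envelope of $Z$. This gives the supermartingale property, the identity \eqref{eq:dp}, and the martingale property until the envelope first meets $Z$ \cite[Theorem 2.2]{PS}. If it equals $\lambda(X)$ at that time, the nonnegative supermartingale $W_z(M)-\lambda(X)$ stays at zero, and the martingale property continues until $\eta$.
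\end{proof}

\section{Representation of the Value along a Swing}\label{sec:representation}
Fix a cell problem $z=(c,b,\lambda)$. The memories $\theta_jc$, $j\in J$, play the part that the diagonal plays in \cite{EO}. For $j\in J\setminus\{a\}$ put
\[
v(j):=W_z(\theta_jc),\qquad k_z(j):=\frac{v(j)-\lambda(j)}{|j-a|}\ge0 .
\]
For $\kappa\in\R$ let $\lambda^\kappa$ be the affine function that equals $\lambda(x)+\kappa|x-a|$ on $J$. Thus $\chi_j:=\lambda^{k_z(j)}$ is the chord from $(a,\lambda(a))$ to $(j,v(j))$. An excursion from level $j$ back towards $a$ lives in the cell $(\theta_jc,a)$. We write
\[
z[j,\kappa]:=(\theta_jc,\,a,\,\lambda^\kappa),
\]
which is a cell problem as soon as $j$ is interior to $J$ and $\lambda^\kappa(j)\ge G(\theta_jc)$.

\begin{lemma}\label{lem:chords}
Let $K_z:=K\vee|\lambda'|$.
\begin{enumerate}
\item[(i)] For $m$ in the cell and $y\in\{a,b\}$, we have $|W_z(m)-\lambda(y)|\le K_z|x(m)-y|$.
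\item[(ii)] For $j$ interior to $J$, we have $|\chi_j'|\le K_z$. Both $(c,j,\chi_j)$ and $z[j,k_z(j)]$ are cell problems, and on their cells their values coincide with $W_z$.
\item[(iii)] The function $v$ is $K_z$-Lipschitz, $k_z(b)=0$, and $k_z(j)$ is nondecreasing as $j$ moves from $b$ to $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\lambda(y)+K_z|x-y|$ is affine on $J$ and dominates $\lambda$. It also dominates $G$ on the cell, by \eqref{eq:lip} and $G(\theta_ym)\le\lambda(y)$. So it dominates $W_z$. The lower bound follows from $W_z\ge\lambda$.

(ii) The bound on $\chi'_j$ is (i) with $y=a$, and the two triples are cell problems because $v(j)\ge G(\theta_jc)$. Both cells have the ends $c$ and $\theta_jc$. Apply \eqref{eq:dp} with the hitting time $T$ of $\{a,j\}$, at which $W_z(M_T)=\chi_j(X_T)$. Between $a$ and $j$ we have $\chi_j\ge\lambda$, so the result is the value for the reward $G\vee\chi_j$.

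(iii) Let $j$ lie between $a$ and $j'$. By (ii), and by (i) applied to $(c,j',\chi_{j'})$, we have $|v(j)-v(j')|\le K_z|j-j'|$. Moreover $v(j)\ge\chi_{j'}(j)$, which says that $k_z(j)\ge k_z(j')$. Finally $v(b)=\lambda(b)$.
\end{proof}

We can now define the number through which a cell acts on its surroundings. The \emph{excess slope} of $z$ is
\begin{equation}\label{eq:Psi}
\Psi(z):=\lim_{j\to a}k_z(j)=\sup_jk_z(j)\in[0,2K_z].
\end{equation}
Since $W_z-\lambda=\sup_\tau\E[(G(M_\tau)-\lambda(X_\tau))^+]$, the excess slope is \emph{nonincreasing in $\lambda$}: it does not grow when $\lambda$ is replaced by a line that is larger on $J$.

Let us compute $k_z'$. We take $b>a$; the other case is its mirror image. Fix $\epsilon>0$ and $a+\epsilon<j<j'<b$. Start from $\theta_jc$, let $S$ be the running maximum of $X$ from time zero, and let $T$ be the first time at which $S-X=\epsilon$ or $X=j'$. Then $T<\eta$. The variable $S_T-j$ is exponential with mean $\epsilon$, truncated at $j'-j$; see Lehoczky \cite{Lehoczky}, or \cite[Proposition 3.1]{EO} with a constant threshold. The memory at $T$ is $\theta_{j'}c$ or $\theta_{S_T-\epsilon}\theta_{S_T}c$. With $u_\epsilon(i):=W_z(\theta_{i-\epsilon}\theta_ic)$, Lemma \ref{lem:snell} gives
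\begin{equation}\label{eq:trailing}
v(j)\ge e^{-(j'-j)/\epsilon}v(j')+\int_j^{j'}\frac1\epsilon e^{-(i-j)/\epsilon}u_\epsilon(i)\diff i .
\end{equation}
As $v$ is Lipschitz and $u_\epsilon$ is bounded and Borel, it follows that $v'\le(v-u_\epsilon)/\epsilon$ almost everywhere on $(a+\epsilon,b)$. Write $z_j:=z[j,k_z(j)]$. From $v=\lambda+(j-a)k_z$ and from Lemma \ref{lem:chords}(ii) we get
\begin{equation}\label{eq:slopes}
v'(j)=\chi_j'+(j-a)k_z'(j),\qquad\frac{v(j)-u_\epsilon(j)}\epsilon=\chi_j'-k_{z_j}(j-\epsilon).
\end{equation}
Letting $\epsilon\downarrow0$ along a sequence, we obtain
\begin{equation}\label{eq:ineq}
(a-j)k_z'(j)\ge\Psi(z_j)\quad\text{for almost every }j.
\end{equation}

Now let $j$ and $j'$ lie in a compact interval $I\subset(a,b)$ on which $v(i)-G(\theta_ic)\ge\delta>0$. Up to time $T$ the memory belongs to the cell of $z_{S_t}$, and $S_t-X_t\le\epsilon$. By Lemma \ref{lem:chords}(i),(ii) and \eqref{eq:lip},
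\[
W_z(M_t)-G(M_t)\ge\delta-2K_z\epsilon,\qquad t\le T.
\]
For small $\epsilon$ this is positive, so $W_z(M)$ is a martingale up to $T$ and \eqref{eq:trailing} is an equality. Hence \eqref{eq:ineq} is an equality almost everywhere on $I$.

To state the outcome, let $\Phi$ be any nonnegative function of cell problems, and consider
\begin{equation}\label{eq:swing}
\min\Big\{(a-j)k'(j)-\Phi\big(z[j,k(j)]\big),\ \ \lambda^{k(j)}(j)-G(\theta_jc)\Big\}=0,\qquad k(b)=0 .
\end{equation}
A \emph{solution} is a locally Lipschitz function $k$ on $J\setminus\{a\}$ for which the second entry is nonnegative everywhere and the equation holds almost everywhere. The form of \eqref{eq:swing} is the same for $b>a$ and for $b<a$. A solution is monotone, and we denote its limit at $a$ by $k(a)$. The computation above establishes the next result.

\begin{proposition}\label{prop:swing}
For every cell problem $z$, the function $k_z$ solves \eqref{eq:swing} with $\Phi=\Psi$, and $\Psi(z)=k_z(a)$.
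\end{proposition}

Geometrically, the chord turns about the point $(a,\lambda(a))$ as its other end moves from $b$ to $a$. The excess slopes of the excursions make it turn, and the total change of its slope is the excess slope of $z$.

\section{Computing $\Psi$}\label{sec:computing}
Proposition \ref{prop:swing} expresses $\Psi$ in terms of itself. Let us call a nonnegative function $\Phi$ of cell problems \emph{consistent} if, for every $z$, equation \eqref{eq:swing} has a solution with $k(a)=\Phi(z)$. Consistency alone does not determine $\Psi$. For $G\equiv0$ we have $\Psi\equiv0$, but $\Phi(z)=C|b-a|$ is consistent for every $C\ge0$, with $k(j)=C|b-j|$. As in the maximality principle \cite{Peskir98}, an extremal solution is the right one.

\begin{theorem}\label{thm:least}
Let $G$ be Borel and satisfy \eqref{eq:lip}. Put $\Psi_0:=0$.
\begin{enumerate}
\item[(i)] For $n=1,2,\dots$ in turn, equation \eqref{eq:swing} with $\Phi=\Psi_{n-1}$ has a unique solution $k_z^n$ for every $z$, and $\Psi_n(z):=k^n_z(a)$ is finite.
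\item[(ii)] For every $z$ and $j\in J\setminus\{a\}$,
\begin{equation}\label{eq:rate}
0\le|j-a|\,\big(k_z(j)-k_z^n(j)\big)\le K|b-a|\,3^{-n/4}.
\end{equation}
\item[(iii)] We have $\Psi_n\uparrow\Psi$, and $\Psi$ is the least consistent function. Moreover $k_z$ is the only solution of \eqref{eq:swing} with $\Phi=\Psi$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $\Phi=0$, the solution of \eqref{eq:swing} is a running maximum, and
\begin{equation}\label{eq:Psi1}
\Psi_1(z)=\sup_{y\in J\setminus\{a\}}\frac{(G(\theta_yc)-\lambda(y))^+}{|y-a|}.
\end{equation}
This is the tangent construction of \cite{DK}. The second iterate optimizes over the threshold strategies of \cite{EO}. The proof shows that the $n$-th iterate optimizes over all strategies that stop with at most $n$ new extrema in the memory.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:least}]
\emph{Step 1: comparison.} Suppose that $\Phi\le\tilde\Phi$ and that $\Phi$ is nonincreasing in $\lambda$. Let $k$ and $\tilde k$ be corresponding solutions of \eqref{eq:swing} for the same $z$. Where $k>\tilde k$, the second entry of \eqref{eq:swing} for $k$ is positive. Almost everywhere on this set,
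\[
(a-j)k'(j)=\Phi(z[j,k(j)])\le\Phi(z[j,\tilde k(j)])\le\tilde\Phi(z[j,\tilde k(j)])\le(a-j)\tilde k'(j).
\]
So $(k-\tilde k)^+$, which vanishes at $b$, cannot increase as $j$ moves towards $a$. Hence $k\le\tilde k$. In particular, the solution is unique when $\Phi$ is nonincreasing in $\lambda$.

\emph{Step 2: truncation.} For $n\ge1$ put $G_n(m):=G(m)$ if $d(m)\le n$. Otherwise let $G_n(m)$ be the value at $x(m)$ of the affine function that equals $G(m|_{n-1})$ at $m_{n-1}$ and $G(m|_n)$ at $m_n$. By \eqref{eq:lip} this affine function has slope at most $K$ in absolute value. Along a monotone move, $G_n$ follows it as long as the depth exceeds $n$, and then joins $G$ continuously. Thus $G_n$ satisfies \eqref{eq:lip}, and Section \ref{sec:representation} applies to it. Comparing $G(m)$ with $G(m|_{n-1})$ and $G(m|_n)$, we also get
\begin{equation}\label{eq:trunc}
|G(m)-G_n(m)|\le\tfrac12K\ell_n(m).
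\end{equation}
If $d(m)>n$, the first time $D$ at which the depth is at most $n$ is the hitting time of $\{m_{n-1},m_n\}$. Hence $G_n(m)=\E^m[G(M_D)]$.

Let $z=(c,b,\lambda)$, where $c$ has depth $d$, and let $n\ge1$. Define $W^n_z$, $k^n_z$ and $\Psi_n(z)$ in the same way as $W_z$, $k_z$ and $\Psi(z)$, but with the reward $G_{d+n}$. By the last observation, $W^n_z$ is the value of $z$ when stopping is allowed only at depth at most $d+n$. Hence $k^n_z\le k_z^{n+1}\le k_z$. Each $\Psi_n$ is finite and nonincreasing in $\lambda$.

The memory $\theta_jc$ has depth $d+1$ for $j$ interior to $J$. So the excess slope of $z[j,\kappa]$ for the reward $G_{d+n}$ is $\Psi_{n-1}(z[j,\kappa])$. This is also true for $n=1$, because on that cell $G_{d+1}$ is affine and lies below $\lambda^\kappa$. By Proposition \ref{prop:swing}, $k^n_z$ solves \eqref{eq:swing} with $\Phi=\Psi_{n-1}$. With Step 1 this proves (i).

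\emph{Step 3: convergence.} We need the following lemma, which is proved in Appendix \ref{app:swings}.

\begin{lemma}\label{lem:swings}
Start from $\theta_jc$ in a cell $(c,b)$, where $c$ has depth $d$. For $n\ge1$, the variable $L_n:=\sup_{t<\eta}\ell_{d+n}(M_t)$ satisfies $\E L_n^4\le4|b-a|^4\,3^{-n}$.
\end{lemma}

By \eqref{eq:trunc} and this lemma, $W_z(\theta_jc)-W_z^n(\theta_jc)\le\frac12K\,\E L_n\le K|b-a|3^{-n/4}$. This is (ii). Consequently $\sup_n\Psi_n(z)=\sup_j\sup_nk^n_z(j)=\Psi(z)$.

The function $\Psi$ is consistent by Proposition \ref{prop:swing}. If $\Phi$ is consistent and $\Phi\ge\Psi_{n-1}$, then Step 1 gives $\Phi\ge\Psi_n$. By induction $\Phi\ge\Psi$. The uniqueness of $k_z$ follows from Step 1.
\end{proof}

\section{General Solution}\label{sec:general}
We now pass from one swing to an arbitrary memory $m$. Start with the cell problem $z_0=(\emptyset,1,\lambda_0)$ of Section \ref{sec:cells}. For each integer $1\le n\le d(m)$ in turn, solve \eqref{eq:swing} for $z_{n-1}$ with $\Phi=\Psi$, and put
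\begin{equation}\label{eq:recursion}
\kappa_n:=k_{z_{n-1}}(m_n),\qquad z_n:=z_{n-1}[m_n,\kappa_n]=(m|_n,\,m_{n-1},\,\lambda_n).
\end{equation}

\begin{theorem}\label{thm:general}
Let $G$ be Borel and satisfy \eqref{eq:lip}. For every memory $m\neq(1)$, of finite or infinite depth,
\begin{equation}\label{eq:series}
V(m)=\lambda_0(x(m))+\sum_{n=1}^{d(m)}\kappa_n\,|x(m)-m_{n-1}|,
\end{equation}
and $\tau^*:=\inf\{t\ge0:V(M_t)=G(M_t)\}$ is optimal. If $d(m)<\infty$, and $V^i(m)$ is computed from \eqref{eq:recursion} and \eqref{eq:series} with $k^i$ in place of $k$, then
\[
0\le V(m)-V^i(m)\le K\,d(m)\,3^{-i/4}.
\]
\end{theorem}
\begin{proof}
We have $V=W_{z_0}$ and $|\lambda_0'|\le K$. By Lemma \ref{lem:chords}(ii) and induction, $V=W_{z_n}$ on the cell of $z_n$, and $|\lambda_n'|\le K$. This cell contains $m$. Lemma \ref{lem:chords}(i) therefore gives
\[
|V(m)-\lambda_n(x(m))|\le2K|x(m)-m_n|.
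\]
The right-hand side vanishes for $n=d(m)$, and tends to zero if $d(m)=\infty$. Since $\lambda_n(x(m))$ is the $n$-th partial sum of \eqref{eq:series}, the formula follows. The optimality of $\tau^*$ follows from Lemma \ref{lem:snell}.

For the last claim, let $\tilde z_n$ and $\tilde\lambda_n$ be the cell problems and lines obtained with $k^i$. Suppose that $0\le\lambda_n-\tilde\lambda_n\le\delta$ at $m_{n-1}$ and $m_n$. Then $0\le W_{z_n}-W_{\tilde z_n}\le\delta$. The next pair of lines has the same values as this pair at $m_n$. At $m_{n+1}$ their values are $W_{z_n}(m|_{n+1})$ and $W^i_{\tilde z_n}(m|_{n+1})$, and by \eqref{eq:rate} the difference lies in $[0,\delta+K3^{-i/4}]$. Induction on $n$ finishes the proof.
\end{proof}

\begin{remark}
Let $G$ be a Preisach reward \eqref{eq:preisach-reward}, and let $c$ have depth $d\ge1$. In the interior of the cell $(c,b)$ the maximum equals $c_1$, and $P(m)=P(c)+\sum_{n>d}\Delta(m_{n-1},m_n)$. So $\Psi(z)$ and every $\Psi_n(z)$ depend on $z$ only through the $N+5$ real numbers
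\[
a,\quad b,\quad\lambda(a),\quad\lambda(b),\quad c_1,\quad P(c).
\]
Equation \eqref{eq:swing} is closed in these variables, because $P(\theta_jc)=P(c)+\Delta(a,j)$. The number of variables does not grow with $n$, although the $n$-th iterate optimizes over $n$ new extrema.
\end{remark}

\begin{remark}
Suppose that the diffusion has natural boundaries, as in \cite{EO}, that $f=0$, and that $g\ge0$ satisfies Assumption \ref{assumption} for memories and moves within each compact subinterval. Let the reward be zero on $\{\tau=\infty\}$. Take compact intervals that exhaust the state space, and multiply $g$ by Lipschitz cutoffs in $x$ that vanish near their ends and increase to one. Theorem \ref{thm:general} solves each of these problems, and by monotone convergence their values increase to the value of the original one.
\end{remark}

\subsection{When a Threshold Strategy Is Optimal}
For $x\le s$ put $\gamma(x,s):=G(\theta_x(s))$, with $\gamma(1,1):=G((1))$. This is the reward after a direct descent from the maximum $s$ to $x$. Consider the condition
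\begin{equation}\label{eq:monotone}
G(m)\le\gamma(x(m),m_1)\quad\text{for all }m.
\end{equation}
It holds for rewards that depend only on the position and the maximum. For further examples, note that
\begin{equation}\label{eq:relay-bound}
R_{\alpha\beta}(m)\le\1\{\alpha<x(m),\ \beta\le m_1\}.
\end{equation}
Equality holds after a direct descent, and strict inequality requires $\alpha<x(m)<\beta$. Hence \eqref{eq:monotone} holds for \eqref{eq:preisach-reward} if $w\ge0$ and $h$ is nondecreasing in $P$. It holds for \eqref{eq:Gamma} if $w^\uparrow\ge0\ge w^\downarrow$.

\begin{proposition}\label{prop:threshold}
Let $G$ be Borel and satisfy \eqref{eq:lip} and \eqref{eq:monotone}. Then $v(s):=V((s))$ is the unique locally Lipschitz function on $(0,1]$ with $v(1)=\gamma(1,1)$ and, almost everywhere,
\begin{equation}\label{eq:scalar}
\min\left\{\inf_{0\le x<s}\frac{v(s)-\gamma(x,s)}{s-x}-v'(s),\ \ v(s)-\gamma(s,s)\right\}=0 .
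\end{equation}
Let $\xi(s):=s$ if $v(s)=\gamma(s,s)$, and otherwise let $\xi(s)$ be the largest $x$ at which the infimum is attained. Starting from a memory $(s)$, the time $\inf\{t:X_t\le\xi(S_t)\}$ is optimal, where $S$ is the running maximum of $X$.
\end{proposition}
\begin{proof}
The reward $\tilde G(m):=\gamma(x(m),m_1)$ satisfies \eqref{eq:lip}. Let $\tilde V\ge V$ be its value, and for the moment define $v$ and $\xi$ from $\tilde V$. On the cell of $z=z_0[s,\kappa]$, the reward $\tilde G$ depends on $x$ only. By \eqref{eq:Psi1} it lies below the line $\lambda_0^\kappa(x)+\Psi_1(z)(s-x)$. So the excess slope of $z$ for $\tilde G$ is $\Psi_1(z)$. For $\kappa=k_{z_0}(s)$ we have $\chi_s(0)=\gamma(0,s)$, and therefore
\[
\chi_s'-\Psi_1(z)=\inf_{0\le x<s}\frac{v(s)-\gamma(x,s)}{s-x}.
\]
In view of \eqref{eq:slopes}, equation \eqref{eq:scalar} is thus \eqref{eq:swing} for $z_0$ with $\Phi=\Psi_1$. Proposition \ref{prop:swing} and Theorem \ref{thm:least}(i) show that $v$ is its unique solution.

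For fixed $s$, the function $\tilde V$ is the least concave majorant of $\gamma(\cdot,s)$ and the point $(s,v(s))$ \cite{DK}. Its largest point of contact with $\gamma(\cdot,s)$ is $\xi(s)$. Hence the optimal time $\tau^*$ for $\tilde G$ is the stated threshold time. At this time $X$ is at its lowest point since it last attained its maximum. So $M_{\tau^*}$ has depth at most two, and $G(M_{\tau^*})=\tilde G(M_{\tau^*})$. It follows that $V((s))=\tilde V((s))$ and that $\tau^*$ is optimal for $G$.
\end{proof}

\begin{remark}
For rewards $\gamma(X,S)$, equation \eqref{eq:scalar} is the dynamic programming equation of the control problem in \cite[Proposition 3.1]{EO}. It expresses the usual conditions of smooth fit and normal reflection \cite{Peskir98}. We do not use the pointwise formula of \cite[Proposition 4.1]{EO}, which involves the reward at the level $s$ only. That formula cannot hold in the stated generality. Adding a large multiple of a nonzero bounded nondecreasing function of the maximum that vanishes up to some $s'>s$ leaves the formula unchanged, while the value at $(s,s)$ becomes arbitrarily large.
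\end{remark}

\subsection{Illustration: A Problem of Infinite Depth}
Let $X$ be Brownian motion on $[0,1]$, started from the memory $(1/2)$. Time costs one per unit, and crossings are paid for with the densities $w^\uparrow=w^\downarrow=\beta-\alpha$. A monotone move that switches all the relays in an interval of length $\ell$ then pays $\ell^3/6$, as in the rainflow count with a cubic damage law. By Remark \ref{rem:crossings} and $\E\tau=\E X_\tau^2-X_0^2$, the problem is, up to a constant, \eqref{eq:V} with
\[
G(m)=-x^2+\iint_{\alpha<\beta}R_{\alpha\beta}(m)(2x-\alpha-\beta)\,\diff\alpha\,\diff\beta,\qquad x=x(m).
\]
An optimal time exists by Theorem \ref{thm:general}.

\begin{proposition}\label{prop:infinite}
In this problem, every optimal time $\tau$ satisfies $\p(\tau<\zeta)>0$, and $d(M_\tau)=\infty$ almost surely on $\{\tau<\zeta\}$.
\end{proposition}
\begin{proof}
Let $c$ have finite depth, with $j=x(c)\in(0,1)$, and suppose that its last swing rises from $y$ to $j$. Let $T$ be the exit time from $(j-\delta,j+\delta)$, for small $\delta$, and let $S_T=\max_{t\le T}X_t$. Apart from a set of area $O(\delta^2)$, the relays that differ between $c$ and $M_T$ are those with $y<\alpha<j$ and $j<\beta\le S_T$, and they have been switched on. Hence, for a constant $A$ depending on $c$,
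\[
G(M_T)=G(c)+A(X_T-j)+\tfrac12(j-y)^2(S_T-j)+O(\delta^2).
\]
Since $\E^cX_T=j$ and $\E^c[S_T-j]\ge\delta/2$, we get $V(c)>G(c)$. If the last swing falls from $y$ to $j$, the relays with $\min_{t\le T}X_t\le\alpha<j<\beta<y$ are switched off. Their weight is $j-\beta+O(\delta)$, so the same expansion holds with $j-\min_{t\le T}X_t$ in place of $S_T-j$. An optimal time satisfies $V(M_\tau)=G(M_\tau)$ almost surely, and the second claim follows.

Finally $G(\emptyset)=0$, $G((1))=-1/2$ and $G((1/2))=-3/16$. Waiting until $\zeta$ yields $-1/4<-3/16$, so it is not optimal.
\end{proof}

\section{Upcrossings of Martingales}\label{sec:upcrossings}
The bound \eqref{eq:relay-bound} says that threshold strategies leave as many relays on as possible. Here we draw two consequences for general martingales. Let $Y$ be a right-continuous, uniformly integrable martingale with a constant starting point $y_0$, and let $Y^*=\sup_tY_t$. For $\alpha<\beta$ put $T'_0=0$ and
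\[
T_k=\inf\{t\ge T'_{k-1}:Y_t\ge\beta\},\qquad T_k'=\inf\{t\ge T_k:Y_t\le\alpha\},\qquad N_{\alpha\beta}=\#\{k\ge1:T_k<\infty\}.
\]
Thus we count the upcrossings of a path that arrived at $y_0$ from below. For $\alpha\ge y_0$ this is the usual number of upcrossings.

Let $\nu$ be the law of $Y_\infty$, let $Q$ be the nonincreasing function on $(0,1)$ with law $\nu$, and put
\[
\pi(\beta):=\sup\Big\{u\in[0,1]:\int_0^uQ(t)\diff t\ge\beta u\Big\}.
\]
We use the following facts from Az\'ema and Yor \cite{AY}; see also \cite{Obloj04}. Let $X$ be Brownian motion on $\R$ started at $y_0$, with running maximum $S$. There is a nondecreasing $\xi$ such that $\tau=\inf\{t:X_t\le\xi(S_t)\}$ is finite, $X_{\cdot\wedge\tau}$ is uniformly integrable, $X_\tau=\xi(S_\tau)$ has law $\nu$, and $\p(S_\tau\ge\beta)=\pi(\beta)$ for all $\beta$. We call $X_{\cdot\wedge\tau}$ the Az\'ema--Yor martingale. It attains the bound of Blackwell and Dubins \cite{BD} for the maximum, and Hobson and Klimmek \cite{HK} showed that it is extremal for a class of functions of $(Y_\infty,Y^*)$. For a single interval and a given variance, the sharp bound on upcrossings is due to Gilat, Meilijson and Sacerdote \cite{GMS}.

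\begin{theorem}\label{thm:AY}
For every martingale $Y$ as above and all $\alpha<\beta$,
\begin{equation}\label{eq:upcrossing}
(\beta-\alpha)\E N_{\alpha\beta}+(y_0-\beta)^+\le\E\big[(Y_\infty-\alpha)^+;T_1<\infty\big]\le\int_0^{\pi(\beta)}(Q(u)-\alpha)^+\diff u .
\end{equation}
For the Az\'ema--Yor martingale, both inequalities are equalities for all $\alpha<\beta$.
\end{theorem}
\begin{proof}
We follow Doob's argument, but keep track of the last incomplete crossing. For each $k$,
\[
Y_{T'_k}-Y_{T_k}\le-(\beta-\alpha)\1_{\{T_k<\infty\}}+(Y_\infty-\alpha)\1_{\{T_k<\infty=T'_k\}}-(y_0-\beta)^+\1_{\{k=1\}},
\]
with equality if $Y$ is continuous. The left-hand side has mean zero. The events $\{T_k<\infty=T_k'\}$ are disjoint, and $Y_\infty\ge\alpha$ on their union $A\subset\{T_1<\infty\}$. Summing over $k$ gives the first inequality. By optional sampling, $\E[Y_\infty;T_1<\infty]\ge\beta\,\p(T_1<\infty)$. Hence $\p(T_1<\infty)\le\pi(\beta)$, which gives the second.

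The Az\'ema--Yor martingale stops at its lowest point since it last attained its maximum. So $A$ contains $\{T_1<\infty,\,Y_\infty>\alpha\}$, and the first inequality is an equality. The second is an equality because $\{T_1<\infty\}=\{S_\tau\ge\beta\}$ has probability $\pi(\beta)$ and $X_\tau$ is a nondecreasing function of $S_\tau$.
\end{proof}

For $Y\ge0$ and $p>2$ define
\[
\Lambda_p:=p(p-1)\iint_{0<\alpha<\beta}(\beta-\alpha)^{p-2}N_{\alpha\beta}\,\diff\alpha\,\diff\beta .
\]
The crossing number $N_{\alpha\beta}$ counts the rainflow cycles that cover $[\alpha,\beta]$ \cite{Rychlik}, the first cycle being $[0,Y^*]$. So $\Lambda_p$ is the sum of the $p$-th powers of their lengths. In particular $\Lambda_p\ge(Y^*)^p$, as one sees directly from $N_{\alpha\beta}\ge1$ for $\beta<Y^*$.

\begin{theorem}\label{thm:Doob}
Let $p>2$, and let the martingale $Y$ be nonnegative and bounded in $L^p$. Then
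\[
\E\Lambda_p\le C_p\,\E Y_\infty^p,\qquad C_p:=\Big(\frac p{p-1}\Big)^p+\frac1{(p-2)(p-1)^p}.
\]
The constant cannot be improved, even for continuous martingales.
\end{theorem}
\begin{proof}
Integrating the first inequality in \eqref{eq:upcrossing}, we get
\begin{equation}\label{eq:H}
\E\Lambda_p+\frac{y_0^p}{p-2}\le\E H(Y_\infty,Y^*),
\end{equation}
where, for $0\le x\le s$,
\[
H(x,s):=\frac{p(p-1)}{p-2}\int_0^x(x-\alpha)(s-\alpha)^{p-2}\diff\alpha=\frac{(s-x)^p-s^p+pxs^{p-1}}{p-2}.
\]
The function $H$ is homogeneous of degree $p$, and strictly increasing in $s$ when $x>0$. With $x_*:=(p-1)/p$ we have $C_p=H(1,1/x_*)$. Put $\phi(x):=H(x,1)-C_px^p$ on $[0,1]$. Then $\phi(0)=\phi(x_*)=0$ and $\phi>0$ on $(0,x_*)$, so $\vartheta:=-\phi'(x_*)\ge0$. Moreover
\[
\phi''(x)=p(p-1)\Big(\frac{(1-x)^{p-2}}{p-2}-C_px^{p-2}\Big)
\]
is decreasing. So $\phi$ is convex on some $[0,x_1]$ and concave on $[x_1,1]$, and $x_1<x_*$ because $\phi$ is not convex on $[0,x_*]$. By concavity, $\phi(x)\le\vartheta(x_*-x)$ on $[x_1,1]$. This inequality also holds at $0$, and hence on $[0,x_1]$ by convexity. By homogeneity,
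\[
H(x,s)\le C_px^p+\vartheta\,(x_*s^p-xs^{p-1}),\qquad0\le x\le s .
\]
Integrating Doob's maximal inequality gives $x_*\E(Y^*)^p\le\E[Y_\infty(Y^*)^{p-1}]<\infty$. With \eqref{eq:H} this proves the bound.

For sharpness, let $1<\kappa<1/x_*$, start Brownian motion at $1$, and stop it at the first time $\tau$ at which $X\le S/\kappa$. By \cite{Lehoczky}, $\p(S_\tau\ge\beta)=\beta^{-\kappa/(\kappa-1)}$ for $\beta\ge1$. The exponent exceeds $p$, so $\E X_\tau^p=\kappa^{-p}\E S_\tau^p$ is finite, and it tends to infinity as $\kappa\uparrow1/x_*$. This is a threshold strategy, so \eqref{eq:H} is an equality, as in the proof of Theorem \ref{thm:AY}. Thus $\E\Lambda_p=H(1,\kappa)\E X_\tau^p-1/(p-2)$, and $\E\Lambda_p/\E X_\tau^p\to C_p$.
\end{proof}

For $p=3$, Doob's constant for the maximum alone is $27/8$, and the constant for all the cycles together is $7/2$.

\appendix
\section{Proof of Lemma \ref{lem:swings}}\label{app:swings}
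We count excursions generation by generation; the underlying branching structure of the Brownian path is that of Neveu and Pitman \cite{NP}. Put $\rho=|b-a|$ and $y=|j-a|$. Clearly $L_n\le\rho$. We claim that, in every cell,
\begin{equation}\label{eq:tail}
\p(L_n>h)\le\frac yh\,\frac{(\log(\rho/h))^{n-1}}{(n-1)!},\qquad0<h<\rho .
\end{equation}
For $n=1$ this is the maximal inequality for the martingale $|X_{t\wedge\eta}-a|$.

Assume \eqref{eq:tail} for $n$, and take $b>a$. The excursions of $X$ below its running maximum, indexed by the level $i$ of that maximum, form a Poisson point process. Its characteristic measure gives mass $1/h$ to the excursions that reach $i-h$, and from then on these move as Brownian motion \cite[Chapter XII]{RY}. Suppose that $L_{n+1}>h$. Then $\ell_{d+n+1}$ exceeds $h$ during an excursion from some level $i\in(a+h,b)$ that is reached before $\eta$, while the memory is in the cell $(\theta_ic,a)$. Since the swings decrease, this excursion must first reach $i-h$, and at that moment the memory is $\theta_{i-h}\theta_ic$. By \eqref{eq:tail} for the cell $(\theta_ic,a)$, with $y=h$, such excursions have measure at most
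\[
\frac1h\,\frac{(\log((i-a)/h))^{n-1}}{(n-1)!}.
\]
A level $i>j$ is reached before $\eta$ with probability $y/(i-a)$. The compensation formula gives
\[
\p(L_{n+1}>h)\le\int_h^\rho\frac yu\cdot\frac1h\,\frac{(\log(u/h))^{n-1}}{(n-1)!}\diff u=\frac yh\,\frac{(\log(\rho/h))^n}{n!},
\]
which proves the claim. Substituting $h=\rho e^{-t}$, we conclude that
\[
\E L_n^4=\int_0^\rho4h^3\p(L_n>h)\diff h\le4y\rho^3\int_0^\infty e^{-3t}\frac{t^{n-1}}{(n-1)!}\diff t\le4\rho^4\,3^{-n}.\qed
\]

\section{Proof of Lemma \ref{lem:income}}\label{app:income}
We use only the definition of cells from Section \ref{sec:cells}. Let $C=\|f_0\|_\infty$. Call the \emph{chord} of a cell $(c,b)$ the affine function that equals $U(c)$ at $a$ and $U(\theta_bc)$ at $b$. By the strong Markov property, $U$ differs from the chord on the cell by at most
\[
C\,\E^m\eta=C|x(m)-a||x(m)-b|.
\]
We claim that the slope of the chord is at most $C(1-|b-a|)$ in absolute value. This is true for $(\emptyset,1)$, whose chord is zero. Every other cell is obtained from this one by finitely many steps of the form $(c,b)\mapsto(c,j)$ or $(c,b)\mapsto(\theta_jc,a)$, with $j$ interior to $J$. Such a step shortens the cell by $|b-j|$ and changes the slope by at most $C|b-j|$. This proves the claim. It follows that $|U(\theta_ym)-U(m)|\le C|y-x(m)|$ whenever $m$ belongs to the cell and $y\in\{a,b\}$.

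It remains to find such a cell for given $m$ and $y$. If $y>x(m)$, let $n\ge1$ be the least odd index with $m_n\le y$. If $y<x(m)$, let $n\ge0$ be the least even index with $m_n\ge y$. Take the cell $(m|_n,m_{n-1})$ if $m_n=y$, and the cell $(m|_{n-1},y)$ otherwise.\qed

\end{document}
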